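\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools, mathrsfs}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Tp}{\mathscr{T}^+}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1, #2\rangle}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A representer theorem for causal passive systems\\ with at most one square per trajectory}
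\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity is a property that one would like an identified model to share with the physical system. Shali and van Waarde proved a representer theorem for the weaker property of nonnegativity, on finite-dimensional input spaces, and left causality open. We prove a representer theorem for operators that are both causal and passive, in continuous or discrete time and on finite or infinite horizons. The underlying problem is convex and always has a solution, and every solution is a finite sum of squares of kernel expansions. For kernels that act pointwise in time, $n$ trajectories lead to at most $n$ squares, whatever the horizon and the number of inputs, and this bound is sharp. With a Gaussian kernel of this type, the closure of the model class is exactly the set of continuous causal passive operators. For finite discrete-time data, we obtain a semidefinite program whose size is linear in the horizon.
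\end{abstract}

\section{Introduction}

Kernel methods identify a dynamical system by solving a regularized estimation problem in a space of functions or operators \cite{pillonetto2014, micchelli2005}. They owe their practicality to representer theorems, which express the estimate through kernel functions centred at the data. Physical prior knowledge is harder to accommodate, because the models that have a given physical property rarely form a linear space. Passivity is an important instance, since it underlies many stability results for interconnected systems \cite{desoer2009}.

Several approaches to nonlinear passive models are available. Causal and incrementally dissipative operators are identified in \cite{vanwaarde2023} through a scattering transformation, and kernels for systems with fading memory are studied in \cite{huo2024}. Incremental passivity is, however, a stronger requirement than passivity. In \cite{wang2025}, causal passive models are built from a nonlinear lifting and passive finite impulse response filters. A representer theorem for port-Hamiltonian systems is proved in \cite{shali2026}. It uses measurements of the state and its derivative, and the resulting problem is not convex.

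The work closest to ours is that of Shali and van Waarde \cite{shali2024}. They adapt kernel sums of squares \cite{marteau2020} (see also \cite{bagnell2015, muzellec2021}) to input-output operators and obtain a convex problem whose solutions are nonnegative operators. Their main theorem reduces this problem to a finite-dimensional one. It assumes that the input space is finite-dimensional, and it does not assert that a solution exists. Moreover, the identified operator need not be causal, in which case nonnegativity does not give passivity. They name causality as a topic for future research.

We address all three points. We first show that the problem of \cite{shali2024} is solvable on every signal space, but that their representation formula can fail in infinite dimensions. We then introduce a causal counterpart of their model and penalize the trace instead of the operator norm. Our main result, Theorem~\ref{thm:main}, is a representer theorem for this problem on every signal space. For kernels that act pointwise in time, it bounds the rank of every solution by the number of trajectories, although each trajectory may consist of infinitely many scalar measurements. By comparison, the general rank bound for semidefinite programs \cite{pataki1998} grows with the number of scalar measurements. Theorem~\ref{thm:universal} shows that the model class is rich enough to approximate every continuous causal passive operator.

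Sections~\ref{sec:notation} and~\ref{sec:problem} fix notation and state the problem, and Section~\ref{sec:RKHS} describes the kernels that we use. Nonnegative operators are treated in Section~\ref{sec:nonnegative} and passive operators in Section~\ref{sec:passive}. Section~\ref{sec:computation} concerns computation, Section~\ref{sec:example} solves a continuous-time example explicitly, and Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:notation}

All Hilbert spaces are real, and $[n]=\{1,\dots,n\}$. The bounded linear operators from $\calU$ to $\calW$ form the space $\B(\calU,\calW)$, with operator norm $\norm{\cdot}$. The Hilbert--Schmidt norm is $\norm{\cdot}_2$. A possibly nonlinear operator $G$ is \emph{nonnegative} if $\inner{Gu}{u}\geq0$ for all $u$, and $\B^+(\calW)$ is the set of nonnegative operators in $\B(\calW)=\B(\calW,\calW)$. We write $Q\geq0$ if $Q\in\B^+(\calW)$ is self-adjoint, and $Q\in\Tp(\calW)$ if also $\tr Q<\infty$. The operator $z\mapsto\inner{w_2}{z}w_1$ is written $w_1w_2^*$. By the spectral theorem, every $Q\in\Tp(\calW)$ is a sum $\sum_jw_jw_j^*$ of at most countably many terms, with orthogonal eigenvectors $w_j$ and $\sum_j\norm{w_j}^2=\tr Q$.

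\subsection{Signal spaces}

The time axis $\bbT$ is $[0,\infty)$ or $[0,T]$ in continuous time, and $\{0,1,\dots\}$ or $\{0,\dots,T\}$ in discrete time. Integrals over time are taken over $\bbT$ and are read as sums in discrete time. A \emph{signal space} is a space $\calU=L_2(\bbT,\calR)$, where $\calR$ is a separable Hilbert space. We allow $\bbT=\{0\}$, so every separable Hilbert space is a signal space.

\subsection{Passivity and causality}

For $\tau\in\bbT$, let $P_\tau$ be the orthogonal projection that keeps the values of a signal at times $t\leq\tau$ and sets the others to zero. It acts componentwise on $\calU^n$. An operator $G:\calU\to\calU$ is \emph{causal} if $P_\tau Gu=P_\tau GP_\tau u$, and \emph{passive} if $\inner{P_\tau u}{Gu}\geq0$, for all $u\in\calU$ and $\tau\in\bbT$ \cite{desoer2009}. Passive operators are nonnegative.

\section{Problem formulation}\label{sec:problem}

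Fix a signal space $\calU$ and data $(u_i,y_i)\in\calU\times\calU$, $i\in[n]$. The misfit of an operator $G$ is
\begin{equation}
L(G)=\sum_{i=1}^n\norm{Gu_i-y_i}^2 .
\end{equation}

\begin{problem}\label{prob}
Find a causal and passive operator $G:\calU\to\calU$ with small misfit $L(G)$.
\end{problem}

The precise cost is given in \eqref{eq:min} below. Corollary~\ref{cor:misfit} relates it to the smallest misfit that continuous causal passive operators can achieve.

\section{Reproducing kernel Hilbert spaces}\label{sec:RKHS}

This section collects what we need about operator-valued kernels. The general theory can be found in \cite{micchelli2005}.

\subsection{Feature map and Gram operator}

Let $\phi:\calU\to\B(\calU,\calW)$ be a feature map with kernel $k(u,v)=\phi(u)^*\phi(v)$. Shrinking $\calW$ if necessary, we assume that the vectors $\phi(u)v$ span a dense subspace. Then $w\mapsto\phi(\cdot)^*w$ is an isometry from $\calW$ onto the reproducing kernel Hilbert space $\calH$ of $k$, and we identify the two spaces. Thus, for $H\in\calH$,
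\begin{equation*}
\phi(u)^*H=Hu,\qquad \norm{Hu}^2\leq\norm{k(u,u)}\norm{H}^2 .
\end{equation*}
Define $\Phi\in\B(\calU^n,\calH)$ by
\begin{equation*}
\Phi(v_1,\dots,v_n)=\sum_{i=1}^n\phi(u_i)v_i=\sum_{i=1}^nk(\cdot,u_i)v_i .
\end{equation*}
Then $\Phi^*H=(Hu_1,\dots,Hu_n)$, and the Gram operator $K=\Phi^*\Phi$ has blocks $k(u_i,u_j)$.

\subsection{Causal kernels}

\begin{definition}
The kernel $k$ is \emph{causal} if $P_\tau k(u,v)=P_\tau k(P_\tau u,v)$, and \emph{diagonal} if $P_\tau k(u,v)=k(u,v)P_\tau$, for all $u,v\in\calU$ and $\tau\in\bbT$.
\end{definition}

Kernels that enforce causality are discussed in \cite[Section~VII]{vanwaarde2023}. If $k$ is causal, then so is every $H\in\calH$. Indeed, the operators $k(\cdot,u)v$ are causal and span a dense subspace, and convergence in $\calH$ implies pointwise convergence.

Our main example is the \emph{causal Gaussian kernel}
\begin{equation}\label{eq:gauss}
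(k(u,v)f)(t)=e^{-\norm{P_t(u-v)}^2/\sigma^2}f(t),\quad\sigma>0 .
\end{equation}
At each time, it is a scalar Gaussian kernel of the past inputs, so it is symmetric and positive semidefinite. It is causal and diagonal, $k(u,u)=I$, and
\begin{equation}\label{eq:lip}
\norm{\phi(u)-\phi(v)}^2=\norm{2I-2k(u,v)}\leq 2\norm{u-v}^2/\sigma^2 .
\end{equation}
The next lemma adapts the Stone--Weierstrass argument of \cite{christmann2010} to causal operators. A related statement for fading memory functionals appears in \cite{huo2024}.

\begin{lemma}\label{lem:dense}
Let $k$ be given by \eqref{eq:gauss}, let $F:\calU\to\calU$ be continuous and causal, and let $\calC\subset\calU$ be compact. Then $F$ is a uniform limit on $\calC$ of members of $\calH$.
\end{lemma}
\proof
Let $D(u)$ be multiplication by $e^{-\norm{P_tu}^2/\sigma^2}$. It is an invertible contraction, and $\tilde Fu=D(u)^{-1}Fu$ is continuous and causal. Suppose that $v=P_\tau v$ and that $f\in\calU$ vanishes for $t<\tau$. Then
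\begin{equation*}
k(u,v)D(v)^{-1}f=e^{2\inner{P_\tau u}{v}/\sigma^2}D(u)f .
\end{equation*}
The functions $e^{2\inner{\cdot}{v}/\sigma^2}$, $v\in\im P_\tau$, span a unital algebra that separates the points of $P_\tau\calC$. By the Stone--Weierstrass theorem, the operator
\begin{equation}\label{eq:atom}
u\mapsto b(P_\tau u)D(u)f
\end{equation}
is a uniform limit on $\calC$ of members of $\calH$, for every continuous $b:\calU\to\bbR$.

Let $\{e_j\}$ be an orthonormal basis of $\calR$. We define operators $\Delta_N$ as finite sums of terms $fg^*$, indexed by $j\leq N$ and by times $\tau\in\bbT$ with $\tau\leq N$. In discrete time, take $f=g=1_{\{\tau\}}e_j$. In continuous time, let $\tau$ range over the positive multiples of $1/N$, take $g=\sqrt N1_{(\tau-1/N,\tau]}e_j$, and let $f$ be $g$ delayed by $1/N$ and restricted to $\bbT$. Thus $\Delta_N$ is an orthogonal projection onto step functions, followed in continuous time by a delay of $1/N$. These contractions converge strongly to $I$, and hence uniformly on the compact set $\tilde F\calC$. It follows that $D(u)\Delta_N\tilde Fu\to Fu$ uniformly on $\calC$.

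In each term, $g=P_\tau g$ and $f$ vanishes for $t<\tau$. Causality gives $\inner{g}{\tilde Fu}=\inner{g}{\tilde FP_\tau u}$, so $D(u)\Delta_N\tilde Fu$ is a finite sum of operators of the form \eqref{eq:atom}.
\endproof

\section{Representer theorem for nonnegative operators}\label{sec:nonnegative}

Before imposing causality, we determine how far the result of \cite{shali2024} extends. The model used there is
\begin{equation}\label{eq:old_model}
Gu=\phi(u)^*Q\phi(u)u,
\end{equation}
and, for $\gamma>0$, the estimation problem is
\begin{equation}\label{eq:old}
\min_{Q\in\B^+(\calH)}\ \sum_{i=1}^n\norm{\phi(u_i)^*Q\phi(u_i)u_i-y_i}^2+\gamma\norm{Q}.
\end{equation}
By \cite[Theorem~1]{shali2024}, if $\calU$ is finite-dimensional and \eqref{eq:old} is solvable, then some solution has the form $\Phi M\Phi^*$ with $M\in\B^+(\calU^n)$. The following proposition contains this statement.

\begin{proposition}\label{prop:old}
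For every $\calU$, problem \eqref{eq:old} has a solution of rank at most $2n$. If $\im\Phi$ is closed, then this solution can be taken of the form $\Phi M\Phi^*$ with $M\in\B^+(\calU^n)$.
\end{proposition}
\proof
In the weak operator topology, $\B^+(\calH)$ is closed, closed norm balls are compact, and the cost is lower semicontinuous. Hence a solution $Q$ exists. As in \cite[Lemma~1]{shali2024}, we may replace $Q$ by $\Pi Q\Pi$, where $\Pi$ projects orthogonally onto the closure of $\im\Phi$. This preserves nonnegativity and the misfit and does not increase the norm.

Now let $\Pi'$ project orthogonally onto the span of the $2n$ vectors $z_i=\phi(u_i)u_i$ and $Qz_i$. The operator $\hat Q=\Pi'Q\Pi'$ is nonnegative, $\hat Qz_i=Qz_i$ and $\norm{\hat Q}\leq\norm{Q}$, so it is a solution. If $\im\Phi$ is closed, then it contains the finite-dimensional space $\im\Pi'$. Thus $\Pi'=\Phi N$ for a bounded $N$, and we take $M=NQN^*$.
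\endproof

The closedness assumption cannot be dropped.

\begin{example}\label{ex:fail}
Let $\calU=\calW$ have the orthonormal basis $e_1,e_2,\dots$, and let $\phi(u)=D$ for all $u$, where $De_j=e_j/j$. The vector $w=\sum_{j\geq3}e_j/j$ satisfies $\norm{w}<1$ and $w\notin\im D=\im\Phi$. Take $\gamma=2$ and the data $(e_1,2e_1)$ and $(2e_2,Dw)$. The cost in \eqref{eq:old} is at least
\begin{equation*}
\max\{2-\norm{Q},0\}^2+2\norm{Q}+\norm{D(Qe_2-w)}^2 ,
\end{equation*}
and the first two terms add up to at least $3$. The nonnegative operator $e_1e_1^*+we_2^*-e_2w^*$ has norm $1$ and cost $3$. Hence every solution satisfies $Qe_2=w$, and none has the form $\Phi M\Phi^*$.
\end{example}

We therefore turn to the trace penalty, which is also used for kernel sums of squares in \cite{marteau2020, muzellec2021}.

\section{Representer theorem for passive operators}\label{sec:passive}

In this section, $k$ is a causal kernel. The following example explains our choice of model.

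\begin{example}
For $Q=HH^*$, the model \eqref{eq:old_model} reads $Gu=\inner{Hu}{u}Hu$. Its scalar factor depends on the future of $u$, even though $H$ is causal. For instance, if $\bbT=\{0,1\}$, $Hu=(1,1)$ for all $u$, and $u=(1,-2)$, then $Gu=(-1,-1)$ and passivity fails at time $0$. In continuous time, we can instead accumulate the scalar factor as time passes:
\begin{equation*}
\dot x(t)=\inner{(Hu)(t)}{u(t)},\qquad y(t)=2x(t)(Hu)(t),
\end{equation*}
with $x(0)=0$. This system is causal, and the energy supplied up to time $\tau$ is $x(\tau)^2\geq0$. A similar scalar state, charged with initial energy, is used for lossless approximation in \cite[Section~2.4]{sandberg2011}.
\end{example}

To cover all time axes at once, let $\theta(t,s)$ be $2$ for $s<t$, $1$ for $s=t$ and $0$ for $s>t$, so that
\begin{equation}\label{eq:theta}
\theta(t,s)+\theta(s,t)=2 .
\end{equation}
For $u,h\in\calU$, define
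\begin{equation}\label{eq:S}
S(u,h)(t)=h(t)\int\theta(t,s)\inner{h(s)}{u(s)}\,ds .
\end{equation}
This is linear in $u$, and the Cauchy--Schwarz inequality gives $\norm{S(u,h)}\leq2\norm{u}\norm{h}^2$ and
\begin{equation}\label{eq:Slip}
\norm{S(u,h)-S(u,g)}\leq2\norm{u}(\norm{h}+\norm{g})\norm{h-g}.
\end{equation}
For $Q=\sum_jH_jH_j^*\in\Tp(\calH)$, our model is
\begin{equation}\label{eq:model}
G_Qu=\sum_jS(u,H_ju).
\end{equation}
We call each summand a \emph{square}. If $\bbT=\{0\}$, then \eqref{eq:model} coincides with \eqref{eq:old_model}. For $u,c\in\calU$, we also define the self-adjoint operator $Z(u,c)=V+V^*$, where
\begin{equation*}
(Vh)(t)=c(t)\int\theta(t,s)\inner{u(s)}{h(s)}\,ds .
\end{equation*}
Since $\theta\leq2$, we have $\norm{Z(u,c)}_2\leq4\norm{u}\norm{c}$.

\begin{lemma}\label{lem:model}
For all $Q\in\Tp(\calH)$ and $u,c\in\calU$:
\begin{enumerate}
\item $\norm{G_Qu}\leq2(\tr Q)\norm{k(u,u)}\norm{u}$;
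\item $2\inner{c}{G_Qu}=\tr\big(Q\phi(u)Z(u,c)\phi(u)^*\big)$;
\item $G_Q$ is causal and passive.
\end{enumerate}
\end{lemma}
\proof
The bound on $\norm{S(u,h)}$ shows that \eqref{eq:model} converges absolutely and gives 1). Summing $2\inner{c}{S(u,h)}=\inner{h}{Z(u,c)h}$ over $h=\phi(u)^*H_j$ gives 2). Causality follows from that of the $H_j$ and the identity $P_\tau S(u,h)=S(P_\tau u,P_\tau h)$. Finally, with $f(t)=\inner{h(t)}{u(t)}$,
\begin{equation}\label{eq:supply}
\begin{split}
\inner{P_\tau u}{S(u,h)}&=\iint_{s,t\leq\tau}\theta(t,s)f(t)f(s)\,ds\,dt\\
&=\inner{P_\tau u}{h}^2,
\end{split}
\end{equation}
where we exchanged $s$ and $t$, averaged, and used \eqref{eq:theta}. This proves passivity.
\endproof

Statement 2) shows that $G_Q$ does not depend on the decomposition of $Q$, and that it depends linearly on $Q$. We can thus formalize Problem~\ref{prob} as the convex problem
\begin{equation}\label{eq:min}
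\min_{Q\in\Tp(\calH)}J(Q),\qquad J(Q)=L(G_Q)+\gamma\tr Q,
\end{equation}
with $\gamma>0$. By statement 1), the penalty also bounds the gain of the model when $k(u,u)$ is bounded.

For $c=(c_1,\dots,c_n)\in\calU^n$, let $Z_c\in\B(\calU^n)$ be block diagonal with blocks $Z(u_i,c_i)$, and set
\begin{equation*}
A_c=\Phi Z_c\Phi^*,\qquad\calE_c=\ker(\gamma I-A_c).
\end{equation*}
The next lemma is the usual optimality condition for a trace penalty, written out for our model.

\begin{lemma}\label{lem:opt}
Problem \eqref{eq:min} has a solution. If $\hat Q$ is a solution and $c_i=y_i-G_{\hat Q}u_i$, then $\im\hat Q\subset\calE_c$ and
\begin{equation}\label{eq:growth}
\sum_{i=1}^n\norm{G_Qu_i-G_{\hat Q}u_i}^2\leq J(Q)-J(\hat Q)
\end{equation}
for all $Q\in\Tp(\calH)$.
\end{lemma}
\proof
A minimizing sequence $Q_l$ has bounded trace, so it is bounded in the Hilbert space of Hilbert--Schmidt operators. Passing to a subsequence, it converges weakly to some $Q\geq0$. Finite partial sums of the trace are weakly continuous, so $\tr Q\leq\liminf\tr Q_l$. By statement 2) of Lemma~\ref{lem:model}, $G_{Q_l}u_i\to G_Qu_i$ weakly. Hence $J(Q)\leq\liminf J(Q_l)$, and $Q$ is a solution.

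Let $\hat Q=\sum_jH_jH_j^*$ be any solution. Expanding the squares and using the same statement, we obtain
\begin{equation}\label{eq:expand}
\begin{split}
J(Q)-J(\hat Q)={}&\tr\big((Q-\hat Q)(\gamma I-A_c)\big)\\
&+\sum_{i=1}^n\norm{G_Qu_i-G_{\hat Q}u_i}^2 .
\end{split}
\end{equation}
Taking $Q=\hat Q+\varepsilon HH^*$ with arbitrary $H\in\calH$ and letting $\varepsilon\downarrow0$ gives $\gamma I-A_c\geq0$. Taking $Q=(1-\varepsilon)\hat Q$ gives $\sum_j\inner{H_j}{(\gamma I-A_c)H_j}\leq0$. Hence every $H_j$ lies in $\calE_c$. The first term in \eqref{eq:expand} then equals $\tr(Q(\gamma I-A_c))\geq0$, which proves \eqref{eq:growth}.
\endproof

The key step is to bound the dimension of $\calE_c$. Behind the proof is the classical fact that an integral operator with a semi-separable kernel differs from a Volterra operator by an operator of finite rank \cite{gohberg1984}. We give a direct argument that works on all four time axes.

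\begin{lemma}\label{lem:mult}
If $k$ is diagonal, then $\dim\calE_c\leq n$ for every $c\in\calU^n$.
\end{lemma}
\proof
It suffices to show that the linear map $H\mapsto(\inner{c_i}{Hu_i})_{i\in[n]}$ is injective on $\calE_c$. Let $H\in\calE_c$ be in its kernel. Put $h=\Phi^*H$ and $a=\gamma^{-1}Z_ch$, so that $H=\Phi a$ and $h=Ka$. Define the integrable functions
\begin{equation*}
f_i(t)=\inner{u_i(t)}{h_i(t)},\qquad g_i(t)=\inner{c_i(t)}{h_i(t)} .
\end{equation*}
By the definition of $Z_c$,
\begin{equation*}
\begin{split}
\gamma a_i(t)={}&c_i(t)\int\theta(t,s)f_i(s)\,ds\\
&+u_i(t)\int\theta(s,t)g_i(s)\,ds .
\end{split}
\end{equation*}
Since $\int g_i(s)\,ds=0$, identity \eqref{eq:theta} lets us replace $\theta(s,t)$ by $-\theta(t,s)$ in the last integral. Let
\begin{equation*}
d_i(t,s)=g_i(t)f_i(s)-f_i(t)g_i(s),
\end{equation*}
which vanishes for $s=t$. Then, for all $\tau\in\bbT$,
\begin{equation*}
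\gamma\inner{a}{P_\tau h}=2\sum_{i=1}^n\iint_{s<t\leq\tau}d_i(t,s)\,ds\,dt .
\end{equation*}
As $k$ is diagonal, $K$ commutes with $P_\tau$. Together with $K^2\leq\norm{K}K$, this gives
\begin{equation*}
\norm{P_\tau h}^2=\norm{KP_\tau a}^2\leq\norm{K}\inner{a}{P_\tau h},
\end{equation*}
and therefore
\begin{equation}\label{eq:area}
\norm{P_\tau h}^2\leq\frac{2\norm{K}}{\gamma}\sum_{i=1}^n\iint_{s<t\leq\tau}|d_i(t,s)|\,ds\,dt .
\end{equation}

Suppose that $h\neq0$, and let $\tau_0=\inf\{\tau\mid P_\tau h\neq0\}$. All $f_i$ and $g_i$ vanish before $\tau_0$. In discrete time, the right-hand side of \eqref{eq:area} is then zero at $\tau=\tau_0$, whereas $P_{\tau_0}h\neq0$. This is a contradiction.

In continuous time, $\tau_0<\sup\bbT$ and $P_\tau h\neq0$ for all $\tau>\tau_0$. For such $\tau$, the $i$th double integral in \eqref{eq:area} is at most
\begin{equation*}
\int_{\tau_0}^\tau|f_i|\int_{\tau_0}^\tau|g_i|\leq\norm{(P_\tau-P_{\tau_0})u_i}\norm{c_i}\norm{P_\tau h_i}^2 .
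\end{equation*}
Dividing \eqref{eq:area} by $\norm{P_\tau h}^2$ yields
\begin{equation*}
1\leq\frac{2\norm{K}}{\gamma}\max_{i\in[n]}\norm{(P_\tau-P_{\tau_0})u_i}\norm{c_i}.
\end{equation*}
The right-hand side tends to zero as $\tau\downarrow\tau_0$, which is again a contradiction. Thus $h=0$, so $a=0$ and $H=0$.
\endproof

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\calU$ be any signal space, let $k$ be a causal kernel, and let $\gamma>0$. Then \eqref{eq:min} has a solution, and all solutions produce the same outputs at $u_1,\dots,u_n$. Every solution $\hat Q$ has finite rank $r$ and is of the form
\begin{equation}\label{eq:representer}
\hat Q=\Phi M\Phi^*,\qquad M=\sum_{j=1}^ra_ja_j^*,
\end{equation}
with $a_j=(a_{j1},\dots,a_{jn})\in\calU^n$. The identified operator is causal and passive, and it is given by
\begin{equation}\label{eq:Ghat}
G_{\hat Q}u=\sum_{j=1}^rS\Big(u,\sum_{i=1}^nk(u,u_i)a_{ji}\Big).
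\end{equation}
The rank satisfies
\begin{equation}\label{eq:rank}
r\leq\frac{16}{\gamma^2}\sum_{i=1}^n\norm{k(u_i,u_i)}^2\norm{u_i}^2\sum_{i=1}^n\norm{y_i}^2 .
\end{equation}
If $k$ is diagonal, then also $r\leq n$.
\end{theorem}
\proof
Existence follows from Lemma~\ref{lem:opt}, and equality of the outputs from \eqref{eq:growth}. Let $\hat Q$ be a solution with residuals $c_i$. Then $\im\hat Q\subset\calE_c$. Since $A_c$ acts as $\gamma I$ on $\calE_c$,
\begin{equation*}
\gamma\sqrt{\dim\calE_c}\leq\norm{A_c}_2\leq4\sum_{i=1}^n\norm{k(u_i,u_i)}\norm{u_i}\norm{c_i}.
\end{equation*}
Moreover, $\sum_i\norm{c_i}^2\leq J(0)=\sum_i\norm{y_i}^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:rank}. If $k$ is diagonal, then Lemma~\ref{lem:mult} gives $r\leq n$.

Write $\hat Q=\sum_{j=1}^rH_jH_j^*$ with $H_j\in\calE_c$. Then $H_j=\Phi a_j$ for $a_j=\gamma^{-1}Z_c\Phi^*H_j$, which proves \eqref{eq:representer} and \eqref{eq:Ghat}. Causality and passivity follow from Lemma~\ref{lem:model}.
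\endproof

For $\bbT=\{0\}$, every kernel is causal and diagonal. In that case, Theorem~\ref{thm:main} shows that, with self-adjoint $Q$ and the trace penalty, the formula $\Phi M\Phi^*$ of \cite{shali2024} holds on every separable Hilbert space, in contrast to Example~\ref{ex:fail}. Next, we show that the bound $r\leq n$ is sharp.

\begin{proposition}\label{prop:sharp}
Let $k$ be given by \eqref{eq:gauss}, and suppose that $\dim\calU\geq n$. There exist data and $\gamma>0$ for which every solution of \eqref{eq:min} has rank $n$.
\end{proposition}
\proof
Choose orthonormal $e_1,\dots,e_n\in\calU$, and let $Q_0=\sum_i\phi(0)e_i(\phi(0)e_i)^*$, which has trace $n$. For $\varepsilon>0$, take $u_i=\varepsilon e_i$, $y_i=G_{Q_0}u_i$ and $\gamma=\varepsilon^3$. Any solution $\hat Q$ satisfies $J(\hat Q)\leq J(Q_0)=n\varepsilon^3$. Hence $\tr\hat Q\leq n$ and $\norm{G_{\hat Q}u_i-G_{Q_0}u_i}^2\leq n\varepsilon^3$.

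For $Q=\sum_jH_jH_j^*$, consider the linear operator $\Lambda_Qv=\sum_jS(v,H_j(0))$. By \eqref{eq:supply},
\begin{equation*}
\inner{v}{\Lambda_Qv}=\inner{\phi(0)v}{Q\phi(0)v}.
\end{equation*}
By \eqref{eq:lip} and \eqref{eq:Slip}, $\norm{G_Qv-\Lambda_Qv}\leq4\sqrt2(\tr Q)\norm{v}^2/\sigma$. Consequently,
\begin{equation*}
\norm{\Lambda_{\hat Q}e_i-\Lambda_{Q_0}e_i}\leq\sqrt{n\varepsilon}+8\sqrt2\,n\varepsilon/\sigma .
\end{equation*}
On the span of the $e_i$, we have $\inner{v}{\Lambda_{Q_0}v}=\norm{v}^2$. For small $\varepsilon$, the form $\inner{\phi(0)v}{\hat Q\phi(0)v}$ is therefore positive definite on this span, so $\hat Q$ has rank at least $n$. Theorem~\ref{thm:main} gives equality.
\endproof

The model \eqref{eq:model} may look restrictive. It uses only self-adjoint $Q$, and by \eqref{eq:supply} each square is lossless. Nevertheless, it can approximate any continuous causal passive operator. Lossless approximation of dissipative linear systems was established in \cite{sandberg2011}.

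\begin{theorem}\label{thm:universal}
Let $k$ be given by \eqref{eq:gauss}. An operator $G:\calU\to\calU$ is, on each compact set, a uniform limit of operators $G_Q$ with $Q\in\Tp(\calH)$ if and only if it is continuous, causal and passive. In that case, operators $Q$ of rank at most one suffice.
\end{theorem}
\proof
Each $G_Q$ is continuous, because the terms in \eqref{eq:model} are continuous and the series converges uniformly on bounded sets. Continuity, causality and passivity are all preserved under uniform approximation on compact sets. This proves necessity.

Conversely, let $G$ be continuous, causal and passive, and let $\calC$ be compact. Letting $\lambda\downarrow0$ in $\inner{v}{G(\lambda v)}\geq0$ for each $v$ shows that $G(0)=0$. Since $G+\varepsilon I\to G$ uniformly on $\calC$ as $\varepsilon\downarrow0$, we may assume that $\inner{P_tu}{Gu}\geq\varepsilon\norm{P_tu}^2$ for some $\varepsilon>0$ and all $u$ and $t$.

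Fix $\delta>0$. For $u\in\calU$ and $y=Gu$, define
\begin{align*}
\rho_+(t)&=\Big(\delta^2+\int_{s\leq t}\inner{u(s)}{y(s)}\,ds\Big)^{1/2},\\
\rho_-(t)&=\Big(\delta^2+\int_{s<t}\inner{u(s)}{y(s)}\,ds\Big)^{1/2},\\
(Fu)(t)&=\frac{y(t)}{\rho_+(t)+\rho_-(t)} .
\end{align*}
By passivity, $\rho_\pm\geq\delta$. The functions $\rho_\pm$ depend causally on $u$, and continuously in the supremum norm. Hence $F$ is causal and continuous.

In discrete time, $\inner{(Fu)(t)}{u(t)}=\rho_+(t)-\rho_-(t)$. In continuous time, $\rho_+=\rho_-$ is absolutely continuous with derivative $\inner{(Fu)(t)}{u(t)}$. In both cases,
\begin{equation*}
\int\theta(t,s)\inner{(Fu)(s)}{u(s)}\,ds=\rho_+(t)+\rho_-(t)-2\delta,
\end{equation*}
and thus
\begin{equation}\label{eq:error}
y(t)-S(u,Fu)(t)=\frac{2\delta}{\rho_+(t)+\rho_-(t)}\,y(t).
\end{equation}

Let $\eta>0$ and $\omega(\eta)=\sup_{\norm{v}\leq\eta}\norm{Gv}$. The times at which $\norm{P_tu}\leq\eta$ form an initial segment of $\bbT$, possibly empty. On this segment, the scalar factor in \eqref{eq:error} is at most $1$, and $\norm{P_ty}=\norm{P_tGP_tu}\leq\omega(\eta)$. At all other times, $\rho_+(t)\geq\eta\sqrt\varepsilon$. Therefore,
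\begin{equation*}
\norm{Gu-S(u,Fu)}\leq\omega(\eta)+\frac{2\delta}{\eta\sqrt\varepsilon}\norm{Gu}.
\end{equation*}
As $G$ is continuous and $G(0)=0$, we have $\omega(\eta)\to0$ as $\eta\downarrow0$. Choosing first $\eta$ and then $\delta$ makes the right-hand side uniformly small on $\calC$. Finally, by Lemma~\ref{lem:dense} and \eqref{eq:Slip}, $S(u,Fu)$ can be approximated uniformly on $\calC$ by $S(u,Hu)=G_{HH^*}u$ with $H\in\calH$.
\endproof

\begin{corollary}\label{cor:misfit}
Let $k$ be given by \eqref{eq:gauss}, and let $\hat Q_\gamma$ solve \eqref{eq:min}. As $\gamma\downarrow0$, the misfit $L(G_{\hat Q_\gamma})$ tends to the infimum of $L$ over all continuous causal passive operators.
\end{corollary}
\proof
For every $Q$, we have $L(G_{\hat Q_\gamma})\leq L(G_Q)+\gamma\tr Q$. Hence the misfit tends to $\inf_QL(G_Q)$. Now apply Theorem~\ref{thm:universal} on the set $\{u_1,\dots,u_n\}$.
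\endproof

\section{Computational aspects}\label{sec:computation}

We first take $\bbT=\{0,\dots,T\}$, $\calR=\bbR^m$ and a causal diagonal kernel. We will propagate second moments through time, as in covariance formulations of linear quadratic control \cite{gattami2010}.

Since $k$ is diagonal, $(Ka)(t)=K_ta(t)$ for matrices $K_t\geq0$ of size $nm$, where $a(t)\in\bbR^{nm}$ stacks the components of $a\in\calU^n$ at time $t$. Let $R_t=K_t^{1/2}$, with block rows $R_{t,i}\in\bbR^{m\times nm}$. Let $B_t\in\bbR^{n\times nm}$ have rows $u_i(t)^\top R_{t,i}$, and let $e_i$ be the $i$th unit vector of $\bbR^n$. In the variables $X_t\in\bbR^{n\times n}$, $C_t\in\bbR^{nm\times n}$ and $Y_t\in\bbR^{nm\times nm}$, consider the problem of minimizing
\begin{equation}\label{eq:sdp}
\sum_{t=0}^T\Big(\gamma\tr Y_t+\sum_{i=1}^n\norm{R_{t,i}(2C_t+Y_tB_t^\top)e_i-y_i(t)}^2\Big)
\end{equation}
subject to $X_0=0$ and, for all $t\in\bbT$,
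\begin{equation}\label{eq:constraints}
\begin{gathered}
\begin{bmatrix}X_t&C_t^\top\\C_t&Y_t\end{bmatrix}\geq0,\\
X_{t+1}=X_t+B_tC_t+C_t^\top B_t^\top+B_tY_tB_t^\top .
\end{gathered}
\end{equation}
The cost is convex quadratic, so Schur complements turn this into a semidefinite program.

\begin{corollary}\label{cor:sdp}
The program \eqref{eq:sdp}--\eqref{eq:constraints} attains its minimum, which equals that of \eqref{eq:min}. Each of its solutions yields a solution of \eqref{eq:min} through the recursion \eqref{eq:recover} below.
\end{corollary}
\proof
Let $Q=\sum_{j=1}^r\Phi a_j(\Phi a_j)^*$, and set
\begin{equation*}
W_t=R_t\begin{bmatrix}a_1(t)&\cdots&a_r(t)\end{bmatrix},\quad\Xi_t=\sum_{s<t}B_sW_s .
\end{equation*}
The $j$th column of $R_{t,i}W_t$ is the value of $(\Phi a_j)u_i$ at time $t$. Hence $\tr Q=\sum_t\tr W_tW_t^\top$ and, by \eqref{eq:S},
\begin{equation*}
(G_Qu_i)(t)=R_{t,i}W_t(2\Xi_t+B_tW_t)^\top e_i .
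\end{equation*}
It follows that
\begin{equation}\label{eq:moments}
X_t=\Xi_t\Xi_t^\top,\quad C_t=W_t\Xi_t^\top,\quad Y_t=W_tW_t^\top
\end{equation}
is a feasible point with cost $J(Q)$. By Theorem~\ref{thm:main}, some feasible point has cost $\min J$.

Conversely, take any feasible point. Let $r=nm(T+1)$, and let $E_0,\dots,E_T\in\bbR^{nm\times r}$ be the block rows of the identity matrix. Write $\dagger$ for the pseudoinverse. The matrix inequality implies $C_tX_t^\dagger X_t=C_t$ and $Y_t-C_tX_t^\dagger C_t^\top\geq0$. Starting from $\Xi_0=0$, define
\begin{equation}\label{eq:recover}
\begin{split}
W_t&=C_tX_t^\dagger\Xi_t+(Y_t-C_tX_t^\dagger C_t^\top)^{1/2}E_t,\\
\Xi_{t+1}&=\Xi_t+B_tW_t .
\end{split}
\end{equation}
Since $\Xi_tE_t^\top=0$, induction on $t$ gives \eqref{eq:moments}. Let $a_j(t)$ be the $j$th column of $R_t^\dagger W_t$. The first part of the proof, applied to these $a_j$, produces $R_tR_t^\dagger W_t$ in place of $W_t$. This substitution leaves $R_{t,i}W_t$ and $B_tW_t$ unchanged and does not increase $\tr W_tW_t^\top$. Hence $Q=\sum_j\Phi a_j(\Phi a_j)^*$ satisfies $J(Q)\leq$ \eqref{eq:sdp}.
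\endproof

The constraints \eqref{eq:constraints} contain $T+1$ matrix inequalities of size $n(m+1)$, in $O(n^2m^2(T+1))$ variables. On the same signal space, the program of \cite[Corollary~2]{shali2024} has more than $n^2m^2(T+1)^2$ variables and a matrix inequality of size $2nm(T+1)$.

For a general signal space and causal kernel, the coefficients $a_j$ in Theorem~\ref{thm:main} are signals, and we obtain a convergent sequence of finite programs rather than a single one. Let $b_1,b_2,\dots$ span a dense subspace of $\calU^n$, and restrict \eqref{eq:min} to
\begin{equation*}
Q=\sum_{p,q=1}^NM_{pq}\,\Phi b_p(\Phi b_q)^*,\qquad (M_{pq})\geq0 .
\end{equation*}
This is a semidefinite program. It has a solution $Q_N$, because $J$ is continuous and coercive on this closed finite-dimensional cone of operators. Each $G_{Q_N}$ is causal and passive on all of $\calU$. The cost depends continuously on the finitely many $a_j$ in \eqref{eq:representer}, so $J(Q_N)\to J(\hat Q)$. By \eqref{eq:growth}, $G_{Q_N}u_i\to G_{\hat Q}u_i$ for all $i\in[n]$.

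\section{Illustrative example}\label{sec:example}

The rank bound can make an infinite-dimensional problem explicitly solvable. Let $\calU=L_2([0,T],\bbR)$, use the kernel \eqref{eq:gauss}, and take as data the step response of a unit resistor, that is, $n=1$ and $u_1=y_1=1$.

By Theorem~\ref{thm:main}, it suffices to consider $Q=HH^*$ with $H=k(\cdot,u_1)a$ and $a\in\calU$. Put $x(t)=\int_0^ta(s)\,ds$. Since $k(u_1,u_1)=I$, we have $G_Qu_1=2x\dot x$ and $\tr Q=\norm{\dot x}^2$, so
\begin{equation*}
J(Q)=\int_0^T(4x^2+\gamma)\dot x^2\,dt-2x(T)^2+T .
\end{equation*}
Let $\Psi(\xi)=\int_0^\xi\sqrt{4s^2+\gamma}\,ds$. By the Cauchy--Schwarz inequality, the integral in $J(Q)$ is at least $\Psi(x(T))^2/T$, with equality exactly when $\Psi(x(t))$ is linear in $t$. The sign of $x$ does not affect $Q$, so it remains to minimize $\Psi(\xi)^2/T-2\xi^2$ over $\xi\geq0$.

The function $\Psi(\xi)\Psi'(\xi)/\xi$ increases strictly from $\gamma$ to infinity. Hence $\hat Q=0$ if $\gamma\geq2T$. Otherwise, the minimizer $\hat\xi$ is the unique positive root of $\Psi(\xi)\Psi'(\xi)=2T\xi$, and $x(t)=\Psi^{-1}(t\Psi(\hat\xi)/T)$. The identified operator is then
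\begin{align*}
(G_{\hat Q}u)(t)&=2(Hu)(t)\int_0^t(Hu)(s)u(s)\,ds,\\
(Hu)(t)&=e^{-\norm{P_t(u-u_1)}^2/\sigma^2}\dot x(t).
\end{align*}
No discretization was needed. As $\gamma\downarrow0$, the fitted output tends to $y_1$, by Corollary~\ref{cor:misfit}.

\section{Conclusion}\label{sec:conclusion}

We have extended the representer theorem of \cite{shali2024} from nonnegative operators on finite-dimensional spaces to causal passive operators on general signal spaces, using a trace penalty. A solution always exists and consists of finitely many squares. For diagonal kernels, there is at most one square per trajectory, and this bound is attained. The Gaussian version of the model approximates every continuous causal passive operator, and finite discrete-time data lead to a semidefinite program of size linear in the horizon. The identified operators are in general time-varying. Imposing time invariance while keeping a rank bound that is independent of the horizon remains open.

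\end{document}
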